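# A Short Proof of the Error Bound for the Private Dawid-Skene Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private Dawid-Skene method of Wang and Xu infers $m$ binary labels from the randomized answers of $n$ users. Their main theorem states that, from a good initial vector, the fraction of wrong labels is at most $2e^{-n\hat v/2}$ with probability $1-O(1/m)$ whenever $n\hat v\ge\log m$. Here $\hat v$ is the collective private wisdom. We give a proof for $n\hat v\ge\frac{56}{13}\log m$ that consists of a Lipschitz estimate, Jensen's inequality and one use of Markov's inequality. This range contains every case in which the original argument is valid. The theorem cannot be proved on its whole stated range: we give counterexamples with $n\hat v/\log m$ tending to any number in $(2,4)$. A refinement of our argument proves it as stated outside the window $2\log\frac{m}{6\log m}<n\hat v<4\log m$, and proves it inside the window with an additional term $\frac{3\log m}{m}$.

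**Keywords:** Crowdsourcing · Local Privacy · EM Algorithm · Exact Recovery

## 1 Introduction

A crowdsourcing platform puts the same questions to many people and combines their replies. Some of these people are reliable and others are guessing, and the platform does not know which. Recovering the correct answers and the abilities of the users together is the problem of **Ground Truth Inference**. Its standard solution is the iteration of Dawid and Skene [2].

The replies may also reveal personal information. Wang and Xu [11] therefore let each user randomize every reply, and let the server run the projected Dawid-Skene iteration of Gao and Zhou [6] on the result. Their main theorem [11, Theorem 2] gives an exponentially small bound on the fraction of wrong labels.

Their proof compares the weights used by the algorithm with the weights given by the users' *true* abilities. It must then control the sampling error of every user and the score of every task. We compare instead with the weights given by the users' *realized* success rates. These weights depend on the very answers they multiply. However, each weight depends on one user only, and does so symmetrically in the tasks. We can therefore average over the tasks before taking expectations, and the sampling error never has to be estimated.

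Our results are as follows.

- We give a short proof of the main theorem of [11] for $n\hat v\ge\frac{56}{13}\log m$. It is non-asymptotic and uses no concentration inequality beyond Markov's (see Theorem 1). The argument in [11] implicitly requires $n\hat v^2\ge276\log m$, so this proof replaces all of it.
- We extend the argument to the full hypothesis $n\hat v\ge\log m$. The stated bound holds outside an explicit window, and a corrected bound holds everywhere (see Theorem 2). The guarantee of [11] for the users' abilities follows unchanged (see Theorem 3).
- We show that the statement in [11] is false in general inside the window. Some correction is thus unavoidable, and the constants $2$ and $4$ that delimit the window are best possible (see Theorem 4).

## 2 Preliminaries

This section fixes the privacy model and the statistical model. Logarithms are natural.

### 2.1 Local Attribute Differential Privacy

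**Definition 1.** A randomized map $\mathcal A$ on $\{0,1\}^m$ is *$\epsilon$-locally attribute differentially private* (LADP) if $\mathbb P(\mathcal A(x)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(x')\in S)$ for every event $S$ and every pair $x,x'$ at Hamming distance one.

Randomized response [12] flips each bit independently with probability $1/(e^\epsilon+1)$. Changing one input bit changes the probability of any output by a factor of at most $e^\epsilon$, so this map is $\epsilon$-LADP.

### 2.2 Problem Setting

Task $j\in[m]$ has a fixed unknown label $y_j^*\in\{0,1\}$. The answer $X_{ij}\in\{0,1\}$ of user $i\in[n]$ is correct with probability $p_i^*$, and all answers are independent. The server sees only their randomized responses $\hat X_{ij}$.

Put $Z_{ij}=1$ if $\hat X_{ij}=y_j^*$, and $Z_{ij}=-1$ otherwise. These signs are independent, with means
$$\theta_i=\mathbb EZ_{ij}=\frac{e^\epsilon-1}{e^\epsilon+1}(2p_i^*-1).$$
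The **collective private wisdom** of [11] equals $\hat v=\frac1n\sum_i\theta_i^2\le1$. Throughout we write
$$V=n\hat v=\sum_i\theta_i^2,\qquad s=\sqrt{\frac{\log m}{m}}.$$

## 3 Main Method

We first recall the algorithm and the statement to be proved. Two lemmas then give the guarantees.

### 3.1 Private Dawid-Skene Estimation

The server starts from soft labels $y^{(0)}\in[0,1]^m$. For $t=1,\dots,T$ it computes
$$p_i^{(t)}=\Pi_{[\lambda,1-\lambda]}\Big(\frac1m\sum_j\big(\hat X_{ij}y_j^{(t-1)}+(1-\hat X_{ij})(1-y_j^{(t-1)})\big)\Big),\tag{1}$$
$$\log\frac{y_j^{(t)}}{1-y_j^{(t)}}=\sum_i(2\hat X_{ij}-1)\log\frac{p_i^{(t)}}{1-p_i^{(t)}},\tag{2}$$
where $\Pi_I$ is the projection onto the interval $I$. It outputs
$$\hat y_j^{(T)}=\mathbb I\big(y_j^{(T)}\ge\tfrac12\big),\qquad \hat p_i^{(T)}=\frac{e^\epsilon+1}{e^\epsilon-1}\Big(p_i^{(T)}-\frac1{e^\epsilon+1}\Big).$$
We denote the soft and hard errors by
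$$d_j^{(t)}=|y_j^{(t)}-y_j^*|,\qquad r_t=\frac1m\sum_jd_j^{(t)},\qquad \mathrm{err}_T=\frac1m\sum_j|\hat y_j^{(T)}-y_j^*|.$$

In this notation, Theorem 2 of [11] reads as follows.

**Statement A.** *Let $n,m$ be sufficiently large, with $n\le m\le e^n$ and $V\ge\log m$. Suppose $r_0\le s$ and $16s/\hat v\le\lambda\le\frac18-\frac s2$. Then for every $y^*$, with probability at least $1-C'/m$ for a constant $C'$,*
$$\mathrm{err}_T\le2e^{-V/2}.\tag{3}$$

Our standing assumptions are weaker:
$$m\ge2,\qquad r_0\le s,\qquad 16s/\hat v\le\lambda\le1/8.\tag{4}$$
The good events below depend only on $Z$, so $y^{(0)}$ may depend on the data in any way.

### 3.2 Empirical Weights

Let $\Pi$ be the projection onto $[-(1-2\lambda),1-2\lambda]$, and let $W(x)=\operatorname{artanh}(\Pi x)$. Define
$$x_i=\frac1m\sum_jZ_{ij},\qquad b_{ij}=e^{-W(x_i)Z_{ij}},\qquad B_j=\prod_ib_{ij}.$$
Thus $2W(x_i)$ is the weight that user $i$ would receive if (1) were given the true labels. None of these quantities depends on $t$.

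**Lemma 1.** *If $r_{t-1}\le s$, then $2d_j^{(t)}\le e^{V/28}B_j$ for every $j$.*

*Proof.* The summand in (1) equals $\frac12\big(1+Z_{ij}(1-2d_j^{(t-1)})\big)$. Hence
$$2p_i^{(t)}-1=\Pi(x_i-2u_i),\qquad\text{where } u_i=\frac1m\sum_jZ_{ij}d_j^{(t-1)}\text{ and }|u_i|\le s.\tag{5}$$
Put $\Delta_i=|W(x_i-2u_i)-W(x_i)|$. By (2) and the inequality $1+e^{2z}\ge2e^z$,
$$2d_j^{(t)}=\frac{2}{1+\exp\big(2\sum_iW(x_i-2u_i)Z_{ij}\big)}\le B_j\exp\Big(\sum_i\Delta_i\Big).\tag{6}$$
The Lipschitz constant of $W$ is $\frac1{4\lambda(1-\lambda)}\le\frac2{7\lambda}$. So (4) gives
$$\Delta_i\le\frac{4s}{7\lambda}\le\frac{\hat v}{28},\tag{7}$$
and therefore $\sum_i\Delta_i\le V/28$. ∎

**Lemma 2.** *For every $j$, $\mathbb EB_j\le e^{-V/2}$.*

*Proof.* Fix $i$, and write $x=x_i$ and $a=\Pi x$. Then $b_{ij}=(1-aZ_{ij})/\sqrt{1-a^2}$. Since $a^2\le ax<1$,
$$\Big(\frac1m\sum_jb_{ij}\Big)^2=\frac{(1-ax)^2}{1-a^2}\le1-ax\le\begin{cases}e^{-x^2}&\text{if }|x|\le\frac34,\\[2pt] \frac45e^{-x^2}&\text{if }|x|>\frac34.\end{cases}\tag{8}$$
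In the first case we used $a=x$. In the second we used $|a|\ge\frac34$ and the fact that $(1-\frac34z)e^{z^2}$ is decreasing, with value $\frac7{16}e^{9/16}<\frac45$ at $z=\frac34$.

By symmetry, $b_{i1},\dots,b_{im}$ have the same distribution. The function $e^{-x^2/2}$ is concave on $[-1,1]$, so (8) and Jensen's inequality give
$$\mathbb Eb_{ij}=\mathbb E\Big[\frac1m\sum_lb_{il}\Big]\le\mathbb Ee^{-x_i^2/2}\le e^{-\theta_i^2/2}.$$
Each $b_{ij}$ depends only on row $i$ of $Z$, and the rows are independent. Multiplying over $i$ completes the proof. ∎

### 3.3 Theoretical Guarantees

**Theorem 1.** *Assume (4). With probability at least $1-me^{-13V/28}$, we have $r_T\le s$ and $\mathrm{err}_T=0$ for all $T\ge1$. In particular, if $V\ge\frac{56}{13}\log m$, then Statement A holds with $C'=1$.*

*Proof.* By Lemma 2 and Markov's inequality, $e^{V/28}\sum_jB_j<1$ with the stated probability. On this event, Lemma 1 shows that $r_{t-1}\le s$ implies $\sum_jd_j^{(t)}<\frac12$. Then every label at step $t$ is rounded correctly, and $r_t<\frac1{2m}\le s$. The result follows by induction on $t$. ∎

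This completes the short proof. The next theorem treats smaller $V$, down to $\log m$, where the argument of [11] does not apply. Its proof, in Appendix A, removes the factor $e^{V/28}$ from Lemma 1 and applies the averaging of Lemma 2 to several tasks at once.

**Theorem 2.** *Assume (4) and $V\ge\log m$, and let $m$ exceed an absolute constant. With probability at least $1-3/m$, for all $T\ge1$ we have $r_T\le s$ and*
$$\mathrm{err}_T\le\frac32e^{-V/2}+\frac{3\log m}{m},\tag{9}$$
*and moreover $\mathrm{err}_T=0$ if $V\ge4\log m$. Consequently, Statement A holds with $C'=3$ unless*
$$2\log\frac{m}{6\log m}<V<4\log m.\tag{10}$$

The last assertion holds because, below the window (10), the second term of (9) is at most $\frac12e^{-V/2}$.

The bound $r_T\le s$ is valid inside the window too. This is enough to recover Theorem 3 of [11] with no exception.

**Theorem 3.** *In the setting of Theorem 2, let $n\le m$ and $0<\epsilon\le1$. With probability at least $1-5/m$, we have $\max_i|\hat p_i^{(T)}-p_i^*|\le6s/\epsilon$ for all $T\ge1$.*

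*Proof.* By Hoeffding's inequality (Lemma 3 in Appendix A), $\max_i|x_i-\theta_i|\le2s$ except with probability $2n/m^2\le2/m$. Together with Theorem 2 and (5), this shows that with probability at least $1-5/m$, at every step,
$$\max_i|x_i-2u_i-\theta_i|\le4s.\tag{11}$$
So far $\epsilon$ was arbitrary. For $\epsilon\le1$ we have $|\theta_i|<\frac34$, so $\Pi\theta_i=\theta_i$ and $|2p_i^{(T)}-1-\theta_i|\le4s$. Thus $|\hat p_i^{(T)}-p_i^*|\le2s\frac{e^\epsilon+1}{e^\epsilon-1}\le2s(1+\frac2\epsilon)\le6s/\epsilon$. ∎

## 4 Comparison with the Original Statement

The proof in [11] uses two uniform concentration events, a perturbation lemma for the log-odds, and a lower bound on the mean score of a task. In our proof the perturbation step is the single line (7). The other ingredients are replaced by Lemma 2 and Markov's inequality.

The original proof also covers less than Statement A. Its step from (33) to (34) requires
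$$4\log(1/\lambda)\sqrt{n\log m}\le n\hat v/2.$$
Since $\lambda\le\frac18$, this forces $n\hat v^2\ge64(\log8)^2\log m>276\log m$, which does not follow from $n\hat v\ge\log m$. Whenever it does hold, Theorem 1 applies, because $\hat v\le1$.

Inside the window (10), no argument can close this gap. We show this with a crowd of identical users, for which the algorithm reduces to private majority voting.

**Theorem 4.** *For every $c\in(2,4)$ there are $\alpha<1$ and a sequence of instances with the following properties. They satisfy all hypotheses of Statement A, with $\epsilon,\lambda,\hat v$ fixed, $y^{(0)}=y^*$, $m\to\infty$ and $V/\log m\to c$. For every $T\ge1$, the bound (3) fails with probability at least $m^{-\alpha}$.*

For a concrete instance, take $p_i^*=1$, $\epsilon=\log3$, $\lambda=\frac1{10}$, $n$ large and odd, and $m=\lfloor e^{n/12}\rfloor$. The right side of (3) is then below $1/m$, so (3) says that no label is wrong. Yet some label is wrong with probability at least $m^{-3/4}$, which is not $O(1/m)$.

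## 5 Related Work

The closest work is [11] and its non-private predecessor by Gao and Zhou [6]. The projection step, the collective wisdom, the range of $\lambda$ and the exponential form of the bound all appear in [6]. We keep the induction on $r_t\le s$ used in [11].

Gao, Lu and Zhou [4] found the exact error exponent of the model. Their upper bound applies Chernoff's method at the true abilities, where each user contributes the Bhattacharyya factor $2\sqrt{p(1-p)}$. They transfer this bound to estimated abilities on an event where the estimates are accurate, and finish with Markov's inequality. Among the arguments we know, this is the nearest to ours. It needs a separate proof that the estimates are accurate, has a factor $1+o(1)$ in the exponent, and is stated with probability tending to one. Berend and Kontorovich [1] give finite-sample bounds for log-odds voting, with abilities that are known or are estimated from an independent sample. Lemma 2 needs neither an accuracy event nor a second sample.

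Several of our ingredients are borrowed. Comparing an iterate with the step fitted to the true labels is part of the framework of Gao and Zhang [5]. Without projection, the average in (8) is the normalizing factor in the training-error analysis of AdaBoost [3]. The tail bound through elementary symmetric polynomials in Appendix A follows Schmidt, Siegel and Srinivasan [10]. What we add is the use of symmetry within each row, followed by Jensen's inequality, to bound the error under these data-dependent weights with no loss in the exponent $V/2$. For background on the local privacy model, see [9].

## 6 Conclusion

We proved the error bound for the private Dawid-Skene method from a single first-moment estimate, on a range that contains the range of the original proof. We also located the window in which the original statement can fail, proved the statement outside it, and gave a corrected bound inside it.

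Some questions remain. First, we have not determined the smallest possible additive term in (9). Second, our proof uses one ability parameter per user, and it is not clear whether general confusion matrices admit an equally short argument. Finally, as in [11], we assume that a good initial vector is given.

## A Omitted Proofs

We use two classical inequalities. Neither is needed for Theorem 1.

**Lemma 3 (Hoeffding [8]).** *Let $\xi_1,\dots,\xi_N\in[-1,1]$ be independent, and let $S=\sum_l(\xi_l-\mathbb E\xi_l)$. Then $\mathbb Ee^{hS}\le e^{Nh^2/2}$ for all real $h$, and $\mathbb P(S\ge z)\le e^{-z^2/(2N)}$ for all $z\ge0$.*

**Lemma 4 (Maclaurin; see [7]).** *For $a_1,\dots,a_m\ge0$ and $1\le k\le m$, the average of $\prod_{j\in J}a_j$ over all $k$-element sets $J\subseteq[m]$ is at most $\big(\frac1m\sum_ja_j\big)^k$.*

*Proof (of Theorem 2).* Theorem 1 covers $V\ge5\log m$, so assume $\log m\le V\le5\log m$. By (4) we have $128s\le\hat v\le1$. Since $\log m=ms^2$, it follows that $n=V/\hat v\le ms$. All $o(1)$ terms below tend to zero as $m\to\infty$, uniformly in the other parameters.

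**Step 1: a sharper form of Lemma 1.** Let $G_{jl}=\sum_iZ_{ij}Z_{il}$ and $g=V+\sqrt{6n\log m}$. For $j\ne l$, the variable $G_{jl}$ is a sum of $n$ independent signs and has mean $V$. By Lemma 3 it exceeds $g$ with probability at most $m^{-3}$. Hence the event
$$\mathcal G=\{G_{jl}\le g\text{ for all }j\ne l\}$$
has probability at least $1-1/m$.

Suppose that $\mathcal G$ holds and $r_{t-1}\le s$. Writing $d_j=d_j^{(t-1)}\in[0,1]$, we have
$$\sum_iu_i^2=\frac1{m^2}\sum_{j,l}d_jd_lG_{jl}\le\frac{ns}m+gs^2\le(1+g)s^2.$$
By Cauchy–Schwarz, $6\sum_i|u_i|\le\eta$, where $\eta=6\sqrt{(1+g)ms^3}$. Since $g=O(m^{1/4}\log^{3/4}m)$ and $ms^3=m^{-1/2}\log^{3/2}m$, we have $\eta=o(1)$.

If $|x_i|\le\frac34$, then $x_i$ and $x_i-2u_i$ lie in $[-\frac45,\frac45]$. There $W$ is $3$-Lipschitz, so $\Delta_i\le6|u_i|$. If $|x_i|>\frac34$, we use $\Delta_i\le\frac1{28}$ from (7). Define
$$\tilde b_{ij}=b_{ij}\exp\Big(\tfrac1{28}\mathbb I\big(|x_i|>\tfrac34\big)\Big),\qquad U_j=\min\Big\{1,\;e^\eta\prod_i\tilde b_{ij}\Big\},\qquad U=\sum_jU_j.$$
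Then (6) gives $\min\{1,2d_j^{(t)}\}\le U_j$. The left side bounds both the soft and the hard error of task $j$. Therefore, on $\mathcal G$,
$$r_{t-1}\le s\quad\Longrightarrow\quad\max\{r_t,\mathrm{err}_t\}\le U/m.\tag{12}$$
Note that $U$ does not depend on $t$.

**Step 2: Lemma 2 for $k$ tasks.** Since $\frac45e^{1/14}<1$, inequality (8) gives $\frac1m\sum_j\tilde b_{ij}\le e^{-x_i^2/2}$. By symmetry, $\mathbb E\prod_{j\in J}\tilde b_{ij}$ is the same for all $k$-element sets $J$. Averaging over $J$ and applying Lemma 4, we get
$$\mathbb E\prod_{j\in J}\tilde b_{ij}\le\mathbb Ee^{-kx_i^2/2}\le e^{-k\theta_i^2/2}\,\mathbb Ee^{-k\theta_i(x_i-\theta_i)}\le\exp\Big(-\frac{k\theta_i^2}2+\frac{k^2\theta_i^2}{2m}\Big).$$
The second inequality uses $x_i^2\ge\theta_i^2+2\theta_i(x_i-\theta_i)$, and the third uses Lemma 3.

As $0\le U_j\le1$, deleting at most $k-1$ terms from the sum $U$ leaves at least $(U-k+1)_+$. Summing over one index at a time gives
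$$(U-k+1)_+^k\le\sum_{j_1,\dots,j_k\text{ distinct}}U_{j_1}\cdots U_{j_k}.$$
Put $M=me^{-V/2}$. Taking expectations and using the independence of the rows, we obtain
$$\mathbb E(U-k+1)_+^k\le(\rho_kM)^k,\qquad\text{where }\rho_k=\exp\Big(\eta+\frac{kV}{2m}\Big).\tag{13}$$
For $k\le\lceil3\log m\rceil$ we have $\rho_k=1+o(1)$.

**Step 3: Markov's inequality and induction.** Suppose first that $V\ge4\log m$, so that $M\le1/m$. By (13) with $k=1$, we have $\mathbb P(U\ge1)\le2/m$ for large $m$. On $\mathcal G\cap\{U<1\}$, induction with (12) gives $r_T\le s$ and $\mathrm{err}_T<1/m$ for all $T\ge1$. The latter means that $\mathrm{err}_T=0$.

Otherwise take $k=\lceil3\log m\rceil$. Since $\frac23<e^{-1/3}$, for large $m$ inequality (13) gives
$$\mathbb P\Big(U\ge k-1+\frac32M\Big)\le\Big(\frac{2\rho_k}3\Big)^k\le e^{-k/3}\le\frac1m.$$
So with probability at least $1-2/m$, the event $\mathcal G$ holds and $U\le3\log m+\frac32M$. The hypothesis $V\ge\log m$ gives $M\le\sqrt m$, and hence $U\le\sqrt{m\log m}=ms$ for large $m$. Induction with (12) now yields $r_T\le s$ and (9) for all $T\ge1$. ∎

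*Proof (of Theorem 4).* For $\theta\in(0,\frac12]$ let
$$\gamma=\frac c2\cdot\frac{-\log(1-\theta^2)}{\theta^2}.$$
Then $\gamma>c/2>1$, and $\gamma\to c/2<2$ as $\theta\to0$. Fix $\theta$ with $\gamma<2$.

Take $p_i^*=1$ and $\epsilon=\log\frac{1+\theta}{1-\theta}$, so that $\theta_i=\theta$ for all $i$. Let $\lambda=\frac1{10}$, $y^{(0)}=y^*$ and $m=\lfloor e^{n\theta^2/c}\rfloor$, and let $n\to\infty$ through odd values. Then $V/\log m\to c$, and all hypotheses of Statement A hold for large $n$. Since $c>2$, eventually $2e^{-V/2}<1/m$. A single wrong label then violates (3).

With probability at least $1-5/m$, inequality (11) holds at every step. Each weight $W(x_i-2u_i)$ is then within $12s$ of $W(\theta)>0$, so
$$\Big|\sum_iW(x_i-2u_i)Z_{ij}-W(\theta)\sum_iZ_{ij}\Big|\le12ns=o(1),$$
because $n=O(\log m)$. By the equality in (6), for large $n$ every task with $\sum_iZ_{ij}=-1$ is mislabeled at every step $T\ge1$.

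The events $\{\sum_iZ_{ij}=-1\}$ are independent over $j$. Each has probability
$$\binom n{(n-1)/2}2^{-n}(1-\theta)(1-\theta^2)^{(n-1)/2}=m^{-\gamma+o(1)},$$
since the binomial coefficient lies between $2^n/(n+1)$ and $2^n$. As $\gamma>1$, at least one of these $m$ events occurs with probability $m^{1-\gamma+o(1)}$. Thus (3) fails with probability at least $m^{1-\gamma+o(1)}-5/m$. For any $\alpha\in(\gamma-1,1)$, this exceeds $m^{-\alpha}$ for large $n$.

The concrete instance in Section 4 has $c=3$ and $\theta=\frac12$. There $\gamma=6\log\frac43<1.73$, so $\alpha=\frac34$ is admissible. ∎
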